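# Evaluation complexity of split equality variational inequality problems for positive multiples of monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations that a deterministic method needs to solve a consistent split equality variational inequality problem in infinite-dimensional, smooth, 2-uniformly convex Banach spaces. Each mapping is $L$-Lipschitz and is a monotone mapping multiplied by an unknown function with values in $[1,\kappa]$. The linear operators are known and have norm at most one, and $R$ bounds the size of a solution. For a residual tolerance $\varepsilon$ and a coupling tolerance $\eta$, put $\Lambda=LR/\varepsilon$ and $\Theta=R/\eta$. Assume that $\Lambda$ is large and $1\le\Theta\le\Lambda$. If the second mapping is zero and $\log(e\kappa)\le\Lambda^2/\log^4\Lambda$, the optimal number of evaluations has order $\Lambda(\Theta+\sqrt{\log(e\kappa)})$. For two mappings, $O(\Lambda\Theta\sqrt{\log(e\kappa)})$ evaluations suffice. This product cannot be replaced by the sum: it is attained up to a factor $\log^2\Lambda$ when $\Theta\le\sqrt\Lambda$ and $\log\kappa=2\Lambda^2/\Theta^2$.

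**Mathematics Subject Classification (2020):** 47H05, 47J20, 65K15, 90C60.

**Keywords:** Pseudomonotone mapping, split equality variational inequality problem, oracle complexity, lower bound.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Banach space $E$, and let $T:C\to E^*$. We write $VI(C,T)$ for the set of $p\in C$ such that $\langle x-p,Tp\rangle\ge0$ for all $x\in C$. Given a second pair $(D,S)$ and bounded linear operators $A$ and $B$, the split equality variational inequality problem (SEVIP) asks for

$$p\in VI(C,T),\qquad q\in VI(D,S),\qquad Ap=Bq. \tag{1.1}$$

Boikanyo and Zegeye [3] proposed an algorithm for (1.1) with pseudomonotone mappings and studied its strong convergence, without a rate. Both of their test mappings have the form $T=gM$, where $M$ is monotone and $g$ is a positive function. They also showed that an example from [14] is not pseudomonotone. That example has the same form, but its multiplier vanishes at a point. Thus the range of $g$ is a natural measure of how far such a mapping is from being monotone. We ask what it costs to solve (1.1) when only the products $gM$ can be evaluated.

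For a single Lipschitz monotone problem in Hilbert space, residual $\varepsilon$ can be reached with $O(\Lambda)$ evaluations, where $\Lambda=LR/\varepsilon$. See Diakonikolas [6], whose bound has an extra logarithm, Yoon and Ryu [17], and Cai *et al.* [4]. For pseudomonotone mappings, Dang and Lan [5] obtained $O(\Lambda^2)$.

The closest quantitative work is that of Rudomanov *et al.* [13] on monotone equations with $\|DM\|\le L_0+L_1\|M\|$. The square root of the logarithm of a ratio of scales appears in their Proposition 3.3, and their lower bound uses a weighted chain. Their method evaluates the monotone mapping itself and uses its magnitude. In our setting this magnitude is hidden, and neither $g$ nor $M$ is assumed to be continuous.

We work in 2-uniformly convex spaces, with $1\le g\le\kappa$ and with the parameters of the abstract. Our results are the following.

1. When $S=0$, the costs of the coupling and of the multiplier *add*. The optimal count has order $\Lambda(\Theta+\sqrt{\log(e\kappa)})$ for $\log(e\kappa)\le\Lambda^2/\log^4\Lambda$. For larger $\kappa$ it is $\Lambda^2$ up to a factor $\log^2\Lambda$ (Theorem 3.9).

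2. With two mappings, the costs can *multiply*. The count is $O(\Lambda\Theta\sqrt{\log(e\kappa)})$, and it is at least of order $\Lambda^2/\log^2\Lambda$ once $\log\kappa\ge\Theta^2+\Lambda^2/\Theta^2$ (Theorem 3.10).

For instance, if $\Theta=\sqrt\Lambda$ and $\log\kappa=2\Lambda$, then one mapping costs $\Lambda^{3/2}$, whereas two cost $\Lambda^{2-o(1)}$. The lower bounds apply to all deterministic methods. We do not determine the order for two mappings at every value of the parameters.

## 2. Preliminaries

Let $E$ be smooth, with normalized duality mapping $J$ and closed unit ball $\mathbb B$. It is *2-uniformly convex* if, for some $\xi\in(0,1]$,

$$\phi(y,x):=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2\ge\xi\|y-x\|^2\quad\text{for all }x,y\in E. \tag{2.1}$$

Such a space is reflexive, and $J$ is bijective. One may take $\xi=1$ in Hilbert space and $\xi=p-1$ in $L_p$ for $1<p\le2$ (see [2]). An inequality of this type is also used in [3, Lemma 2.9]. It does not follow from uniform convexity and smoothness, since $\phi(e_1+te_2,e_1)=O(t^4)$ in $\ell_4$.

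If $c$ is the nearest point to $a$ in a closed convex set $K$, then $\langle c'-c,J(c-a)\rangle\ge0$ for $c'\in K$. Hence

$$\|c'-a\|^2\ge\|c-a\|^2+\xi\|c'-c\|^2\quad\text{for all }c'\in K. \tag{2.2}$$

Let $N_C(x)$ be the normal cone to $C$ at $x$. The *residual* at $x\in C$ is

$$\operatorname{res}_T(x)=\operatorname{dist}(0,Tx+N_C(x)).$$

**Definition 2.1.** For $1\le\kappa<\infty$, we write $T\in\mathcal M(\kappa)$ if $Tx=g(x)Mx$, where $M:C\to E^*$ is monotone and $g:C\to[1,\kappa]$. We let $\mathcal M(\infty)$ consist of all pseudomonotone mappings, that is, those for which $\langle y-x,Tx\rangle\ge0$ implies $\langle y-x,Ty\rangle\ge0$.

Clearly $\mathcal M(\kappa)\subset\mathcal M(\infty)$. Pseudomonotonicity gives

$$\langle p-z,w\rangle\le0\quad\text{for }p\in VI(C,T),\ z\in C,\ w\in Tz+N_C(z). \tag{2.3}$$

**Lemma 2.2.** *Assume (2.1). Let $s\in\mathbb B$ and $0\ne w\in E^*$. Put $n=J^{-1}(w/\|w\|)$ and $\Delta(s,w)=1-\langle s,w\rangle/\|w\|$. Then*

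(a) $\Delta(s,w)\ge\frac\xi2\|s-n\|^2$;

(b) *if $w-w_0\in N_{\mathbb B}(s)$, then $\Delta(s,w)\le2\|w_0\|^2/(\xi\|w\|^2)$.*

*Proof.* Part (a) follows from $\phi(s,n)\le2\Delta(s,w)$. For (b), use (a) to obtain

$$\|w\|\Delta(s,w)=\langle n-s,w\rangle\le\langle n-s,w_0\rangle\le\|w_0\|\sqrt{2\Delta(s,w)/\xi}.\qquad\square$$

We denote the Euclidean norm by $|\cdot|$. A mapping $F$ is *$\mu^{-1}$-cocoercive* if $|Fx-Fy|^2\le\mu\langle Fx-Fy,x-y\rangle$. Three classical facts will be used.

- A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$ (Kirszbraun [10]).
- A $\mu$-Lipschitz gradient of a convex function on $\mathbb R^d$ is $\mu^{-1}$-cocoercive (Baillon and Haddad [1]).
- If $X$ is an infinite-dimensional Banach space, then for every $d$ there is a linear $G:\mathbb R^d\to X$ with $|h|/2\le\|Gh\|\le|h|$ (Dvoretzky [7]).

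## 3. Main results

We work under the following assumptions.

- (A1) $E_1$ and $E_2$ are smooth real Banach spaces satisfying (2.1), and $E_3$ is a real Banach space.
- (A2) $C\subset E_1$ and $D\subset E_2$ are nonempty, closed and convex. The linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$ have norm at most one.
- (A3) $T:C\to E_1^*$ and $S:D\to E_2^*$ are $L$-Lipschitz and belong to $\mathcal M(\kappa)$, where $1\le\kappa\le\infty$.
- (A4) Problem (1.1) has a solution with $\|p\|,\|q\|\le R$.
- (A5) The numbers $\Lambda=LR/\varepsilon$ and $\Theta=R/\eta$ satisfy $1\le\Theta\le\Lambda$.

A *method* is a deterministic procedure that knows all these data except $T$ and $S$. It evaluates them at adaptively chosen points of $C$ and $D$, and must return $(x,y)\in C\times D$ with

$$\operatorname{res}_T(x)\le\varepsilon,\qquad\operatorname{res}_S(y)\le\varepsilon,\qquad\|Ax-By\|\le\eta. \tag{3.1}$$

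Only evaluations of $T$ and $S$ are counted. In particular, convex subproblems built from known data are free.

Let $\mathcal N_2$ be the least worst-case number of evaluations that suffices for every choice of $E_3,C,D,A,B$. Let $\mathcal N_1\le\mathcal N_2$ be the corresponding number when $S=0$. The constants implied by $\lesssim$ and $\asymp$ depend only on $\xi$, and are absolute in the lower bounds.

### 3.1. The algorithm

In this subsection $E=E_1$. Given $y,\hat x\in C$ and $t>0$, the operation $\operatorname{Trial}(y,t,\hat x)$ finds a minimizer $z=y-ts$ of $\langle\cdot,T\hat x\rangle$ over $C\cap(y+t\mathbb B)$. Since $y$ is interior to the ball, there is $\nu\in N_C(z)$ with

$$T\hat x+\nu\in N_{\mathbb B}(s). \tag{3.2}$$

The operation returns $z$ and $w=Tz+\nu$, at the cost of two evaluations. Note that $\operatorname{res}_T(z)\le\|w\|$.

**Algorithm 3.1.** The input consists of a closed convex set $K_0\subset C$ that meets $VI(C,T)$, radii $0<\rho\le r$, and an anchor $a$ with $\operatorname{dist}(a,K_0)\le r$. Start with $K=K_0$. The *centre* $c$ always denotes the nearest point of $K$ to $a$.

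To *cut* with $(z,w)$ means to replace $K$ by $\{p\in K:\langle p-z,w\rangle\le0\}$. If a cut produces $\|c-a\|>r$, stop and return the set $K$.

1. **Step 1.** Compute $(z,w)=\operatorname{Trial}(c,\rho,c)$. If $\|w\|\le\varepsilon$, return $z$. Otherwise, if $\|w\|>2L\rho/\sqrt\xi$, cut and repeat Step 1. In the remaining case, set $(x,v)=(z,w)$ and $\tau=\|w\|/2$.

2. **Step 2.** Put
$$\gamma=\frac{\xi\tau}{12L(\rho+\|x-c\|)},\qquad y=(1-\gamma)x+\gamma c,\qquad n=J^{-1}\frac v{\|v\|}.$$
Let $\hat x$ be the nearest point of $C$ to $y-\gamma\rho n$. Compute $(z,w)=\operatorname{Trial}(y,\gamma\rho,\hat x)$.

3. **Step 3.** Carry out the first applicable instruction, and go to Step 2.
   - (a) If $\|w\|\le\varepsilon$, return $z$.
   - (b) If $\|w\|\le\tau$, set $(x,v)=(z,w)$ and $\tau=\|w\|/2$.
   - (c) If $\langle c-z,w\rangle>\rho\|w\|/2$, cut and keep $(x,v)$.
   - (d) Set $(x,v)=(z,w)$.

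The cuts are of the kind used in [3, 15], and they are accumulated as in [16]. Step 2 is a best-response step on a ball, with an extragradient predictor [11]. The decay of the gap under continuous best-response dynamics is known; see [9] and the account in [8]. We need a discrete form of this decay that is unaffected by the unknown multiplier.

Until the end of this subsection, put $m=r^2/(\xi\rho^2)\ge1$.

**Lemma 3.2.** *The set $K$ always contains $K_0\cap VI(C,T)$. There are at most $4m+1$ cuts, and those that do not stop the algorithm move the centre a total distance of at most $2m\rho$. A returned point lies within $\rho$ of $K_0\cap(a+r\mathbb B)$.*

*Proof.* The first assertion is (2.3). Every cut satisfies $\langle c-z,w\rangle>\rho\|w\|/2$. In Step 1 this follows from (3.2) and Lemma 2.2(b), because $\|Tz-Tc\|\le L\rho$ gives $\Delta(s,w)<1/2$.

Thus each cut moves the centre by more than $\rho/2$. By (2.2), the squares of the nonterminal moves sum to at most $r^2/\xi$. This gives both bounds.

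Finally, $z=c-\rho s$ in Step 1 and $z=(1-\gamma)x+\gamma(c-\rho s)$ in Step 2. Here $0<\gamma\le1/12$, since $\tau\le L\rho/\sqrt\xi$. The last assertion follows by induction and convexity. $\square$

For $\kappa<\infty$, define

$$d=\frac{\|x-c\|}\rho,\qquad h=1+\frac{\langle x-c,v\rangle}{\rho\|v\|},\qquad\Phi=\frac{\|v\|}{g(x)}\max\{h,\tfrac12\}.$$

The algorithm cannot compute $\Phi$, which is used only in the analysis.

**Lemma 3.3.** *Instruction (d) replaces $\Phi$ by a number at most $(1-\gamma)\Phi$.*

*Proof.* Write $z=y-\gamma\rho s$, $\Delta=\Delta(s,v)$ and $\Delta_+=\Delta(s,w)$. Let $h_+$ be the new value of $h$. Since (b) and (c) do not apply, $\|w\|>\tau$ and $h_+\ge1/2$.

Since $z\in C$, the choice of $\hat x$ gives $\|z-\hat x\|\le2\gamma\rho\|s-n\|$. Therefore

$$\|Tz-T\hat x\|\le\frac{\xi\tau\|s-n\|}{6(1+d)}.$$

By (3.2) and both parts of Lemma 2.2, $\Delta_+\le\Delta/(9(1+d)^2)$. Put $\alpha=\Delta/(4(1+d))\in[0,\frac12]$. Since $\max\{h,\frac12\}\le1+d$, we obtain

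$$h_+-\Delta_+\ge(1-\alpha)h_+,\qquad h-\Delta\le(1-\alpha)\max\{h,\tfrac12\}. \tag{3.3}$$

Let $b=c-\rho s$. Then $x-z=\gamma(x-b)$ and $z-b=(1-\gamma)(x-b)$. Monotonicity of $M+N_C$ yields

$$\frac{\langle z-b,w\rangle}{g(z)}\le(1-\gamma)\frac{\langle x-b,v\rangle}{g(x)}.$$

The numerators equal $\rho\|w\|(h_+-\Delta_+)$ and $\rho\|v\|(h-\Delta)$. Insert (3.3) and cancel $\rho(1-\alpha)$. $\square$

**Lemma 3.4.** *For $\kappa<\infty$, the number of evaluations in Algorithm 3.1 is*

$$\lesssim\frac{r^2}{\rho^2}+\frac{L\rho}\varepsilon\Big(\log(e\kappa)+\frac{r^2}{\rho^2}\Big).$$

*If $\rho\le\sqrt\xi\,\varepsilon/(2L)$, it is $\lesssim r^2/\rho^2$, even for $\kappa=\infty$.*

*Proof.* In the second case the algorithm never leaves Step 1, and Lemma 3.2 applies.

In general, call a maximal period with constant $\tau$ a *stage*. Instructions (b) and (d) replace $d$ by at most $(1-\gamma)d+\gamma$. A move of the centre by $t\rho$ increases $d$ by at most $t$ and multiplies $\Phi$ by at most $1+2t$. Initially $d\le1$, so always $d\le1+2m$.

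At the beginning of a stage, $\Phi\le2\tau(2+2m)$. Throughout the stage, $\Phi\ge\tau/(2\kappa)$. Summing over its instructions (d), Lemmas 3.2 and 3.3 give

$$\sum\gamma\le\log\big(4\kappa(2+2m)\big)+4m.$$

The recursion for $d$ gives $\sum\gamma d\le1+4m+\sum\gamma$. Hence $\sum\gamma(1+d)\lesssim\log(e\kappa)+m$. Each term of this sum equals $\xi\tau/(12L\rho)$. The stage therefore contains

$$\lesssim(L\rho/\tau)(\log(e\kappa)+m)$$

instructions (d). Since $L\rho/\tau\ge\sqrt\xi$, the same bound covers its last iteration.

The thresholds exceed $\varepsilon/2$ and at least halve between stages, so their reciprocals sum to at most $4/\varepsilon$. Adding the cuts completes the proof. $\square$

### 3.2. Lower bounds

The next lemma adapts the resisting rotation argument of Nemirovsky and Yudin [12]. It reduces our task to constructing Euclidean examples.

**Lemma 3.5.** *Let $E_1$ and $E_2$ be infinite-dimensional. Let $\Omega=\{x\in\mathbb R^d:|x|\le2R_0\}$, and let $V_0\subset\dots\subset V_n$ be subspaces of $\mathbb R^d$. Suppose that $T_0,S_0:\Omega\to\mathbb R^d$ are $L_0$-Lipschitz, belong to $\mathcal M(\kappa)$, and satisfy:*

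(i) *they have a common zero $x^*\perp V_0$ with $|x^*|\le R_0$, and either $V_0=\{0\}$ or $S_0=0$;*

(ii) *they map $\Omega\cap V_i$ into $V_{i+1}$ for $i<n$;*

(iii) *$\max\{|T_0x|,|S_0y|\}>24L_0R_0/\Lambda$ whenever $x,y\in\Omega\cap V_n$, $y\perp V_0$ and $|x-y|\le3R_0/\Theta$.*

*Then $\mathcal N_2>n$. If $S_0=0$, then $\mathcal N_1>n$.*

*Proof.* Let $E_3=\mathbb R^{d+n+2}\supset\mathbb R^d$. Choose $G_j:E_3\to E_j^*$ by Dvoretzky's theorem, and define $P_j:E_j\to E_3$ by $\langle P_jx,h\rangle=\langle x,G_jh\rangle$. Then $\|P_j\|\le1$. Since $P_j^*=G_j$ is bounded below by $1/2$, each $h$ has a preimage of norm at most $3|h|$.

Put $\lambda=3R_0/R$, $A=P_1$, $B=P_2$, and

$$C=\{x:|\lambda P_1x|\le2R_0\},\qquad D=\{y:|\lambda P_2y|\le2R_0,\ P_2y\perp V_0\}.$$

For a linear isometry $U:\mathbb R^d\to E_3$ that is the identity on $V_0$, set

$$Tx=\frac L{\lambda L_0}G_1UT_0(\lambda U^*P_1x),\qquad Sy=\frac L{\lambda L_0}G_2US_0(\lambda U^*P_2y).$$

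These data satisfy (A2)–(A4), a solution being given by preimages of $Ux^*/\lambda$.

We claim that

$$\operatorname{res}_T(x)\ge\frac{LR}{24L_0R_0}|T_0(\lambda U^*P_1x)|. \tag{3.4}$$

Write $\bar x=\lambda P_1x$ and $u=UT_0(U^*\bar x)$. A normal to $C$ at $x$ has the form $tG_1\bar x$ with $t\ge0$, where $t=0$ unless $|\bar x|=2R_0$. In the latter case, $\langle u,\bar x-Ux^*\rangle\ge0$ by pseudomonotonicity, so

$$2tR_0^2\le\langle u+t\bar x,\bar x-Ux^*\rangle\le3R_0|u+t\bar x|.$$

In both cases $|u|\le4|u+t\bar x|$, which proves (3.4). The same estimate holds for $S$.

Now run a method that makes $n$ evaluations. After its $i$th query, extend $U$ from $V_{i-1}$ to $V_i$. Choose the new columns orthogonal to the images, under $P_1$ or $P_2$, of all queries so far. After the method stops, choose the remaining columns orthogonal to all these images and to those of the two outputs. The dimension of $E_3$ permits these choices.

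At the $i$th query, the argument of $T_0$ or $S_0$ lies in $V_{i-1}$. By (ii), the answer is determined by $U|_{V_i}$, so the construction is consistent. The outputs correspond to points of $V_n$. By (iii) and (3.4), they violate (3.1). $\square$

**Lemma 3.6.** *If $E_1$ and $E_2$ are infinite-dimensional, then $\mathcal N_1\ge\lfloor\Lambda\Theta/40000\rfloor$, even for $\kappa=1$.*

*Proof.* Denote this integer by $n$, and assume $n\ge1$. For $(x,t)\in\mathbb R^n\times\mathbb R$, put $h_i=x_i-1/\sqrt n$ and

$$T_0(x,t)=(h_1,\ h_2-h_1,\dots,\ h_n-h_{n-1},\ \alpha^2t-\alpha h_n),\qquad\alpha=\min\Big\{1,\frac\Theta{6\sqrt n}\Big\}.$$

The quadratic form of its linear part is at least $\frac12h_n^2-\alpha th_n+\alpha^2t^2\ge0$. Thus $T_0$ is monotone. It is 4-Lipschitz and has a zero of norm one with $t=0$.

Let $V_i=\{(x,t):x_l=0\text{ for }l>i\}$. Then $T_0(V_i)\subset V_{i+1}$. On $V_{n-1}$, for $|t|\le3/\Theta$, the last component of $T_0$ is at least

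$$\frac\alpha{2\sqrt n}=\min\Big\{\frac1{2\sqrt n},\frac\Theta{12n}\Big\}>\frac{96}\Lambda.$$

Apply Lemma 3.5 with $S_0=0$ and with $n-1$ in place of $n$. $\square$

The second example joins $k$ linear chains with geometrically decreasing weights. Each chain is flattened near its own zero. This allows a Lipschitz rescaling to magnify the next chain.

**Lemma 3.7.** *Let $k\ge1$ and $m\ge4\log^2(6ek)$ be integers. There is $T_0\in\mathcal M(2^{14k})$ on $\mathbb R^{2mk}$, with an absolute Lipschitz constant and a zero of norm at most $2^{11}m\sqrt k$. There are also subspaces $\{0\}=V_0\subset\dots\subset V_{km}$ such that $T_0(V_i)\subset V_{i+1}$ and $|T_0|\ge1/14$ on $V_{km-1}$.*

*Proof.* **Step 1. One block.** On $\mathbb R^{2m}$, put

$$\beta=1-\frac1{2m},\qquad a=2^{10}\sqrt m,\qquad\zeta=a(1,\beta,\dots,\beta^{2m-1}).$$

Let $(Qz)_i=z_i-\beta z_{i-1}$, with $z_0=0$. Then $Q\zeta=ae_1$, every coordinate of $\zeta$ is at least $a/4$, and

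$$\langle Qh,h\rangle\ge\tfrac12|Qh|^2+\frac{|h|^2}{4m}.$$

Consequently, whenever $|u|\le|h|/(64m)$,

$$\langle Qh-u,h\rangle\ge\tfrac14|Qh-u|^2+\frac{|h|^2}{8m}. \tag{3.5}$$

Let $t(z)=|z|$ for $|z|\ge1$, and $t(z)=(1+|z|^2)/2$ otherwise. This function is convex, and its gradient $\pi$ is the projection onto the unit ball. For $b\in\{1,2\}$, define

$$Q_bz=Qz-b\pi(z)\quad\text{if }|z|\ge128m,\qquad Q_bz=0\quad\text{if }|z|\le\sqrt m.$$

This partial mapping is $\frac18$-cocoercive. For two points of the outer region, apply (3.5), using $|\pi(z)-\pi(z')|\le|z-z'|/(128m)$. If $z$ is in the outer region and $z'$ is in the inner one, (3.5) with $h=z$ gives

$$\langle Q_bz,z-z'\rangle\ge\tfrac14|Q_bz|^2+2m-\sqrt m\,|Q_bz|\ge\tfrac18|Q_bz|^2.$$

Applying Kirszbraun's theorem to $I-Q_b/4$, we extend $Q_b$ to a $\frac18$-cocoercive mapping on $\mathbb R^{2m}$.

**Step 2. Joining the blocks.** For $x=(x_1,\dots,x_k)\in(\mathbb R^{2m})^k$, write $z_j=x_j-\zeta$, $t_j=t(z_j)$ and $\pi_j=\pi(z_j)$. Put $\chi_1=\chi_{k+1}=0$ and

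$$\chi_j=\min\Big\{a,\ \max\Big\{0,\ \langle z_j,e_1\rangle+\frac{16t_{j-1}}{\sqrt m}-2a\Big\}\Big\},\qquad2\le j\le k.$$

Observe that

$$|z_{j-1}|\le\sqrt m\ \text{ and }\ \chi_j>0\quad\Longrightarrow\quad\langle z_j,e_1\rangle>a. \tag{3.6}$$

Let $b_j=2$ for $j<k$, and $b_k=1$. Let $F^j$ have the block $Q_{b_j}z_j+\chi_je_1$ in position $j$, the block $16\chi_j\pi_{j-1}/\sqrt m$ in position $j-1$ if $j\ge2$, and zeros elsewhere.

The part of $F^j$ containing $\chi_j$ is the gradient of a nondecreasing convex function of a convex function. Its Lipschitz constant is absolute, since $16\chi_j/\sqrt m\le2^{14}$. Hence each $F^j$ is $\mu^{-1}$-cocoercive for an absolute constant $\mu\ge1$.

Put $w_j=2^{-14(j-1)}$ and $F=\sum_jw_jF^j$. The $j$th block of $F$ is

$$F_j=w_j\big(Q_{b_j}z_j+\chi_je_1+a^{-1}\chi_{j+1}\pi_j\big). \tag{3.7}$$

Let $\omega=w_k+|F|/\mu$. Define $s>0$ and $y=(y_1,\dots,y_k)$ by

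$$y_j=\min\{w_j,\ s\exp(t_j-\sqrt m/2)\},\qquad s=\omega+\sum_jy_j. \tag{3.8}$$

After division by $s$, the right side of the last equation increases from zero as a function of $1/s$, with slope at least $w_k$. Thus $s$ exists, is unique, and is locally Lipschitz in $x$. Since $y_j<s$, we have $y_j=w_j$ whenever $t_j\ge\sqrt m/2$.

Finally, set

$$M=F+(y_j\pi_j)_{j=1}^k,\qquad\nu=|y|+\omega,\qquad T_0=\frac M{\min\{\nu,4\}}.$$

The multiplier lies in $[1/4,1/w_k]$, an interval whose endpoints have ratio at most $2^{14k}$. Also $T_0(\zeta,\dots,\zeta)=0$, and this point has the stated norm bound.

**Step 3. $M$ is monotone.** All the functions above are locally Lipschitz. We differentiate them almost everywhere along a line with unit direction $h$. Put

$$\mathcal U=\{j:y_j<w_j\},\qquad W=\sum_{j\notin\mathcal U}w_j,\qquad Z=W+\omega,\qquad Y=\sum_{j\in\mathcal U}y_jt_j',\qquad\sigma=\frac{s'}s.$$

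We have $y_j'=y_j(\sigma+t_j')$ for $j\in\mathcal U$, and $y_j'=0$ otherwise. Differentiating (3.8) gives

$$\sigma Z=Y+\omega'. \tag{3.9}$$

If $j\in\mathcal U$, and either $j=1$ or $j-1\in\mathcal U$, then $F^j$ vanishes nearby by (3.6). The remaining weights sum to at most $2W$. Cocoercivity and the Cauchy–Schwarz inequality yield

$$|F'|^2\le2\mu W\langle F',h\rangle,\qquad|F'|\le2\mu W. \tag{3.10}$$

Since $\pi$ is monotone, $\langle\pi_j,h_j\rangle=t_j'$ and $|\omega'|\le|F'|/\mu$, it follows that

$$\langle M',h\rangle\ge\langle F',h\rangle+\sigma Y\ge\langle F',h\rangle-\frac{(\omega')^2}{4Z}\ge0.$$

**Step 4. $T_0$ is Lipschitz.** We have $W\le2|y|$ and $|Y|\le|y|$. By (3.9) and (3.10), each of $|F'|$, $|\omega'|$ and $|\sigma|Z$ is $\lesssim|y|$.

Let $M_{\mathcal U}$ have blocks $y_j\pi_j$ for $j\in\mathcal U$ and zeros elsewhere. Then

$$|M'-\sigma M_{\mathcal U}|\le|F'|+2|y|\lesssim|y|,\qquad|M-M_{\mathcal U}|\le\mu Z. \tag{3.11}$$

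Hence $|M'-\sigma M|\lesssim\nu$. Similarly, $|y'-\sigma y|\le|y|+|\sigma|W$ and $|\omega'-\sigma\omega|\le|\omega'|+|\sigma|Z$, so $|\nu'-\sigma\nu|\lesssim\nu$. As $|M|\le\mu\nu$, the derivative

$$\Big(\frac M\nu\Big)'=\frac{M'-\sigma M}\nu-\frac{(\nu'-\sigma\nu)M}{\nu^2}$$

is bounded by an absolute constant.

Where $\nu\ge4$, we have $Z\ge\omega\ge2$, because $|y|\le2$. There $|\sigma|\lesssim1$, and (3.11) gives $|M'|\lesssim1$. Thus $|T_0'|\lesssim1$ almost everywhere on every line.

**Step 5. The subspaces.** For $1\le i\le k$ and $0\le l<m$, let $V_{(i-1)m+l}$ consist of the points such that $x_j=0$ for $j>i$ and $x_i$ is supported on its first $l$ coordinates. Let $V_{km}$ be the whole space.

At a point of $V_{(i-1)m+l}$, we have $|z_j|\ge a\sqrt m/4=256m$ for $j\ge i$. Therefore $y_j=w_j$ for $j\ge i$, and $\chi_j=a$ for $i<j\le k$. The radial terms cancel in (3.7), leaving

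$$M_j=w_j(Qx_j-ae_1+\chi_je_1)\quad\text{for }j\ge i.$$

This block is zero for $j>i$, and is supported on the first $l+1$ coordinates for $j=i$. The required inclusions follow.

**Step 6. The size of $T_0$.** Let $x\in V_{km-1}$. Then $|z_k|>\sqrt m$; let $i$ be the first index with $|z_i|>\sqrt m$. For $j\le i$, (3.6) and (3.7) give $\langle F_j,z_j\rangle\ge0$, so $|M_j|\ge y_j|\pi_j|$.

Split the entries of $y$ into three groups.

- Those with $j\le i$ and $|z_j|\ge1$ have Euclidean norm at most $|M|$.
- Those with $j>i$ have norm at most $w_i=y_i\le|M|$.
- Each remaining entry is at most $se^{1-\sqrt m/2}$. Since $s\le\sqrt k\,\nu$, this group has norm at most $ke^{1-\sqrt m/2}\nu\le\nu/6$.

Thus $|y|\le2|M|+\nu/6$. Since $w_k\le|y|$ and $|F|\le|M|+|y|$, we obtain

$$\nu\le3|y|+|M|\le7|M|+\nu/2.$$

Hence $|T_0x|\ge|M|/\nu\ge1/14$. $\square$

In the third example, each mapping passes through the same $k$ scales $m$ times. It may be small where it returns to the largest scale. We arrange that the two mappings do this far from each other.

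**Lemma 3.8.** *There is an absolute constant $b_0$ with the following property. For integers $m,k\ge1$, put*

$$d=m(k+1),\qquad b=b_0\log d,\qquad R_0=300b\sqrt{mk}.$$

*There are $T_0,S_0\in\mathcal M(e^{O(k+m)})$ on $\Omega$, with an absolute Lipschitz constant, that satisfy (i) and (ii) of Lemma 3.5 with $V_0=\{0\}$ and $n=d-1$. Moreover,*

$$\max\{|T_0x|,|S_0y|\}\ge1\quad\text{if }x,y\in\Omega\cap V_{d-1}\text{ and }|x-y|\le b\sqrt k.$$

*Proof.* **Step 1. A convex function.** Order the coordinates of $z\in\mathbb R^d$ as

$$s_1,x_{11},\dots,x_{1k},\ s_2,x_{21},\dots,x_{mk}.$$

Let $V_i$ be spanned by the first $i$ coordinate vectors, and put $\sigma_j=s_j/\sqrt k$. For $\theta\in\{10b,20b\}$, consider the following affine forms $u$, each with two parameters $w_u$ and $\lambda_u$. Here $1\le i\le k$ and $1\le j\le m$.

| Form $u$ | $w_u$ | $\lambda_u$ |
|---|---|---|
| $\mathsf G_{ji}=-x_{ji}$ | $1$ | $1$ |
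| $\mathsf O_{jil}=\sigma_l-b-x_{ji}$, for $j<l\le m$ | $1$ | $1$ |
| $\mathsf H_{ji}=\sigma_j-\theta-i/k-x_{ji}$ | $4^{-i}$ | $kb$ |
| $\mathsf S_{ji}=2(\sigma_j-\theta)-2-x_{ji}$ | $4^{-i}$ | $1$ |
| $\mathsf F_j=\sqrt k\,(100b-\sigma_j)$ | $4^{-k-j}/(100b\sqrt k)$ | $1$ |

There are at most $4d^2$ forms. Each satisfies $|\nabla u|\le3$, and $|u|\le2000bd$ on $\Omega$. Let $w_*$ be the smallest weight, and put $\Gamma=10^4bd^3$. Let $\psi(t)=e^t-1-t$ for $t\ge0$, and $\psi(t)=0$ for $t<0$.

Define $f(z)$ as the unique $\tau>0$ such that

$$\sum_u\psi\big(\lambda_u(u(z)-\tau/w_u)\big)-\Gamma\log(e\tau/w_*)=0. \tag{3.12}$$

The left side is jointly convex and strictly decreasing in $\tau$, so $f$ is convex. Writing $p_u=\lambda_u\psi'(\lambda_u(u-f/w_u))$, we have

$$\nabla f=\frac WZ,\qquad W=\sum_up_u\nabla u,\qquad Z=\sum_u\frac{p_u}{w_u}+\frac\Gamma f.$$

On $\Omega$ we have $w_*/e\le f\le2000bd$. Hence the sum in (3.12) is $\lesssim b^2d^4$. Choose $b_0$ so large that $b\ge10$ and this sum is at most $\psi(b)$. Then

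$$u-f/w_u\le b/\lambda_u\quad\text{on }\Omega\text{, for every form }u. \tag{3.13}$$

Call $u$ *active* at a point if $u>f/w_u$ there. Only active forms contribute to $W$. Nonpositive forms are inactive. By (3.13), $u$ is also inactive if it is *dominated* by a form $v$ with some factor $K>0$, meaning that

$$w_v\ge Kw_u\quad\text{and}\quad u\le K(v-b/\lambda_v).$$

Let $x^*$ be the point with all $\sigma_j=100b$ and all $x_{ji}=200b$. Every form is nonpositive there, so $\nabla f(x^*)=0$ for both values of $\theta$. Also $|x^*|\le R_0$.

**Step 2. The subspaces.** Let $z\in\Omega\cap V_t$ with $t<d$, and suppose that coordinate number $t+1$ is $s_j$ or $x_{ji}$. We check that every form whose gradient is outside $V_{t+1}$ is inactive.

- A form $\mathsf G$ whose coordinate vanishes is zero.
- A form $\mathsf O$ with last index $l>j$ is dominated by the corresponding $\mathsf G$, with factor $1$.
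- The forms $\mathsf H$ and $\mathsf S$ with first index greater than $j$ are negative. So are those with first index $j$, if the next coordinate is $s_j$.
- If the next coordinate is $x_{ji}$, then $\mathsf H_{ji}$ dominates $\mathsf H_{ji'}$ and $\mathsf S_{ji'}$ for $i'>i$, with factors $1$ and $2$, respectively.
- Let $l>j$. If $\sigma_j\le50b$, then $\mathsf F_j$ dominates $\mathsf F_l$ with factor $4$. Otherwise the next coordinate is some $x_{ji}$, and $\mathsf H_{ji}$ dominates $\mathsf F_l$ with factor $100b\sqrt k$.

Thus $\nabla f(z)\in V_{t+1}$.

**Step 3. The exceptional sets.** Let $\mathcal B_\theta\subset\Omega$ be the set where $f<w_*$ or some $\mathsf H_{ji}$ is active.

If $|x_{mk}|\le1$, then either $\mathsf F_m-b\ge1$ or $\mathsf H_{mk}-1/k\ge1$, according as $\sigma_m\le50b$ or not. By (3.13), $f\ge w_*$ there. Hence the set $\{z\in\Omega:f(z)<w_*\}$ has distance at least one from $V_{d-1}$.

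If $\mathsf H_{ji}$ is active, it is not dominated by $\mathsf G_{ji}$, $\mathsf S_{ji}$ or any $\mathsf O_{jil}$. This gives

$$-b<\sigma_j-\theta<2b,\qquad\sigma_l<4b\quad\text{for all }l>j.$$

Take one such point for $\theta=10b$ and another for $\theta=20b$. At the larger of their two indices $j$, their values of $\sigma_j$ differ by at least $5b$. Their distance is therefore at least $5b\sqrt k$. Consequently, for $x$ and $y$ as in the statement,

$$\max\{\operatorname{dist}(x,\mathcal B_{10b}),\ \operatorname{dist}(y,\mathcal B_{20b})\}\ge1. \tag{3.14}$$

**Step 4. Cancellation in $W$.** First, $\mathsf F_l$ and $\mathsf O_{jil}$ cannot both be active. If they were, we would have $\sigma_l>0$, because $\mathsf G_{ji}$ does not dominate $\mathsf O_{jil}$. Activity of $\mathsf F_l$ would then give $\sigma_l<100b$ and $f<4^{-k-l}$. Applying (3.13) to $\mathsf F_j$ and then to $\mathsf S_{ji}$, we would get $\sigma_j\ge74b$ and $x_{ji}\ge100b$. This makes $\mathsf O_{jil}$ negative, a contradiction.

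Now work in $\Omega\setminus\mathcal B_\theta$. Define $\overline W$ like $W$, but with all entries of each $\nabla u$ replaced by their absolute values. There is no cancellation in the coordinates $x_{ji}$, or in $s_l$ when $\mathsf F_l$ is inactive. If $\mathsf F_l$ is active, the positive contribution to coordinate $s_l$ is

$$\frac2{\sqrt k}\sum_ip_{\mathsf S_{li}}\le2\Big(\sum_iW_{x_{li}}^2\Big)^{1/2}.$$

It follows that $|\overline W|\le5|W|$.

Since $f\ge w_*$ and $\psi'\ge\psi$, (3.12) gives $\sum_up_u\ge\Gamma$. Every $\nabla u$ has an entry equal to $-1$. Therefore

$$5|W|\ge|\overline W|\ge\Gamma/\sqrt d\ge4d^2. \tag{3.15}$$

**Step 5. Rescaling.** Along a unit-speed segment outside the closure of $\mathcal B_\theta$, we have almost everywhere

$$W'=\sum_{u\text{ active}}(p_u+1)u'\nabla u-f'\sum_{u\text{ active}}\frac{p_u+1}{w_u}\nabla u.$$

The first sum has norm at most $3|\overline W|+36d^2\lesssim|W|$, by (3.15). An active form satisfies $1/w_u\le2000bd/f$, so

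$$\sum_{u\text{ active}}\frac{p_u+1}{w_u}\le Z.$$

Since $|f'|\le|W|/Z$, the second term has norm at most $3|W|$. Thus $|W'|\lesssim|W|$, and $\nabla f/|\nabla f|$ is locally Lipschitz there, with an absolute constant.

On $\Omega$, the quantities $1/w_u$, $\lambda_u$, $p_u$, $f^{\pm1}$ and $Z^{\pm1}$ are all at most $e^{O(k+m)}$. Differentiating $W/Z$ and using (3.15), we find $X=e^{O(k+m)}\ge1$ such that $\nabla f$ is $X$-Lipschitz on $\Omega$ and $|\nabla f|\ge1/X$ outside $\mathcal B_\theta$. Put

$$g=\frac{\min\{1,\operatorname{dist}(\cdot,\mathcal B_\theta)\}}{|\nabla f|}+\frac1X,$$

where the first term is taken to be zero on $\mathcal B_\theta$. Then $1/X\le g\le2X$, and $g\nabla f$ has an absolute Lipschitz constant on $\Omega$.

Let $T_0$ and $S_0$ be $g\nabla f$ for $\theta=10b$ and $\theta=20b$, respectively. Steps 1 and 2, together with (3.14), give the conclusion. $\square$

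### 3.3. The complexity theorems

Assume (A1)–(A5). For the lower bounds, assume also that $E_1$ and $E_2$ are infinite-dimensional and that $\Lambda$ exceeds an absolute constant.

**Theorem 3.9.** *For $1\le\kappa\le\infty$,*

$$\Lambda\Big(\Theta+\min\Big\{\sqrt{\log(e\kappa)},\frac\Lambda{\log^2\Lambda}\Big\}\Big)\ \lesssim\ \mathcal N_1\ \lesssim\ \Lambda\Big(\Theta+\min\big\{\sqrt{\log(e\kappa)},\Lambda\big\}\Big).$$

*In particular, if $\log(e\kappa)\le\Lambda^2/\log^4\Lambda$, then*

$$\mathcal N_1\asymp\Lambda\big(\Theta+\sqrt{\log(e\kappa)}\big).$$

*Proof.* Run Algorithm 3.1 with $a=0$, $r=R$ and

$$K_0=\{x\in C:Ax=By\text{ for some }y\in D\text{ with }\|y\|\le R\}.$$

This set is convex, and it is closed because $E_2$ is reflexive. By (A4) and Lemma 3.2, the algorithm cannot return a set. If $\rho\le\eta$, the returned point is within $\eta$ of $K_0$, so it satisfies (3.1) together with a suitable $y$.

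Let $t=\max\{\Theta,\sqrt{\log(e\kappa)}\}$. If $t\le\Lambda$, take $\rho=R/t$. By Lemma 3.4, the number of evaluations is $\lesssim t^2+\Lambda t\lesssim\Lambda t$. Otherwise take $\rho=\sqrt\xi\,\varepsilon/(2L)\le\eta$, which gives $\lesssim\Lambda^2$.

For the lower bound, Lemma 3.6 supplies the term $\Lambda\Theta$. It also settles the case $\log\kappa<10$. In the remaining case, put

$$k=\Big\lfloor\min\Big\{\frac{\log\kappa}{10},\frac{c_1\Lambda^2}{\log^4\Lambda}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac{c_0\Lambda}{\sqrt k}\Big\rfloor.$$

Then $2^{14k}\le\kappa$. Choose the absolute constant $c_0>0$ so small that the mapping of Lemma 3.7 satisfies $24L_0R_0/\Lambda<1/14$, with $R_0=2^{11}m\sqrt k$. Then choose $c_1>0$ so small that $m\ge4\log^2(6ek)$. For large $\Lambda$ we have $k\ge1$. Lemma 3.5 with $S_0=0$ now gives $\mathcal N_1\ge km\gtrsim\Lambda\sqrt k$. $\square$

**Theorem 3.10.** *For $1\le\kappa\le\infty$,*

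$$\mathcal N_1\le\mathcal N_2\lesssim\Lambda\min\big\{\Theta\sqrt{\log(e\kappa)},\Lambda\big\}.$$

*If $\log\kappa\ge\Theta^2+\Lambda^2/\Theta^2$, then $\mathcal N_2\gtrsim\Lambda^2/\log^2\Lambda$.*

*Proof.* Give $E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$, which satisfies (2.1). Put $r=\eta/4$, and start with

$$\mathcal K=\{(x,y)\in C\times D:Ax=By\}.$$

In each round, let $(a_1,a_2)$ be the point of least norm in $\mathcal K$. Run Algorithm 3.1 for $T$ with $K_0=C$ and anchor $a_1$, and for $S$ with $K_0=D$ and anchor $a_2$.

If both runs return points, each is within $r+\rho\le\eta/2$ of its anchor. These points satisfy (3.1). Otherwise a run returns a set, and we restrict the corresponding component of $\mathcal K$ to that set. This retains every solution of (1.1) and moves the point of least norm by more than $r$. By (2.2), there are at most $1+32\Theta^2/\xi$ rounds.

If $\log(e\kappa)\le(\Lambda/\Theta)^2$, choose $\rho=r/\sqrt{\log(e\kappa)}$. By Lemma 3.4, a round costs $\lesssim(\Lambda/\Theta)\sqrt{\log(e\kappa)}$. Otherwise choose $\rho=\sqrt\xi\,\varepsilon/(4L)\le r$, and a round costs $\lesssim(\Lambda/\Theta)^2$. This proves the upper bound.

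For the lower bound, take a small absolute constant $c_2>0$ and put

$$m=\lfloor c_2\Theta^2\rfloor,\qquad k=\Big\lfloor\frac{c_2\Lambda^2}{\Theta^2\log^2\Lambda}\Big\rfloor.$$

If $m=0$, then $\log\kappa\gtrsim\Lambda^2$. If $k=0$, then $\Theta\gtrsim\Lambda/\log\Lambda$. In both cases Theorem 3.9 gives the assertion.

Otherwise use Lemma 3.8. Here $b\lesssim\log\Lambda$ and $R_0\lesssim c_2\Lambda$. For small $c_2$, its mappings belong to $\mathcal M(\kappa)$, and

$$24L_0R_0/\Lambda<1,\qquad3R_0/\Theta\le b\sqrt k.$$

Lemma 3.5 yields $\mathcal N_2\ge mk\gtrsim\Lambda^2/\log^2\Lambda$. $\square$

**Corollary 3.11.** *If $\Theta\le\sqrt\Lambda$ and $\log\kappa=2\Lambda^2/\Theta^2$, then*

$$\mathcal N_1\lesssim\frac{\Lambda^2}\Theta,\qquad\frac{\Lambda^2}{\log^2\Lambda}\lesssim\mathcal N_2\lesssim\Lambda^2.$$

**Remark 3.12.** The upper bounds can be achieved without knowing $\kappa$, which enters only through $\rho$. In Theorem 3.9, try $t=\Theta,2\Theta,4\Theta,\dots$, and abandon a run when it exceeds its budget of order $\Lambda t$. Once $t>\Lambda$, use the second choice of $\rho$. Any returned point is valid, and the budgets form a geometric sum. The same device applies to each run in Theorem 3.10.

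## 4. Applications

In this section, $E$ is infinite-dimensional, smooth and 2-uniformly convex, and $\Lambda$ is large. The mappings and solutions satisfy (A3) and (A4).

### 4.1. A single variational inequality

The example of Lemma 3.7 defeats a method through its residual alone. Combining it with Algorithm 3.1 for $K_0=C$ gives the following.

**Corollary 4.1.** *If $\log(e\kappa)\le\Lambda^2/\log^4\Lambda$, the optimal deterministic number of evaluations for finding $x$ with $\operatorname{res}_T(x)\le\varepsilon$ has order $\Lambda\sqrt{\log(e\kappa)}$. In particular, for fixed $0\le\alpha<1$ and $\log\kappa=\Lambda^{2\alpha}$, it has order $\Lambda^{1+\alpha}$ as $\Lambda\to\infty$.*

Thus every exponent between the monotone value $1$ and the pseudomonotone bound $2$ occurs.

### 4.2. Common solutions of two variational inequalities

Take $E_1=E_2=E_3=E$ and $A=B=I$. In the proof of Lemma 3.5 we may choose $P_1=P_2$ and $p=q$. Since $|P_1x-P_1y|\le\|x-y\|$, the same examples apply.

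**Corollary 4.2.** *Under (A5), the bounds of Theorems 3.9 and 3.10 hold for the problem of finding two points with residuals at most $\varepsilon$ and distance at most $\eta$.*

## 5. Examples

**Example 5.1.** The numerical problem in [3] uses

$$T(x,y)=\big(\tfrac32+\sqrt{x^2+y^2}\big)(x-1,y),\qquad S(x,y)=\big(1+x^2+(y-1)^2\big)(1+y,-x)$$

on the discs of radii $1$ and $3$ about the origin. The vector factors are monotone. Hence $T\in\mathcal M(5/3)$ and $S\in\mathcal M(17)$. After normalizing $A$ and $B$, Theorem 3.10 gives $O(1/(\varepsilon\eta))$ evaluations in the range (A5).

**Example 5.2.** Let $M$ be monotone and Lipschitz on the unit ball of a Hilbert space. For $\|a\|\le1$ and $0<\beta\le1$, put

$$T_\beta x=(\beta+\|x-a\|^2)Mx.$$

At $\beta=0$ pseudomonotonicity can fail, as in [3, Remark 2.12]. For $\beta>0$ we have $T_\beta\in\mathcal M(1+4/\beta)$, with a Lipschitz constant bounded independently of $\beta$. For small $\varepsilon$, residual $\varepsilon$ is therefore reached with $O\big(\varepsilon^{-1}\sqrt{\log(e/\beta)}\big)$ evaluations, in any dimension.

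## 6. Conclusion

For Lipschitz positive multiples of monotone mappings in infinite-dimensional, smooth, 2-uniformly convex spaces, we have determined the deterministic evaluation complexity of the SEVIP with $S=0$ in the range (A5). The bounds match up to constants when $\log(e\kappa)\le\Lambda^2/\log^4\Lambda$, and up to a factor $\log^2\Lambda$ otherwise. We have also shown that a second unknown mapping can make the problem harder by a power of $\Lambda$.

For two mappings, our bounds match up to constants when $\kappa$ is bounded, or when $\Theta$ is bounded and $\log(e\kappa)\le\Lambda^2/\log^4\Lambda$. They match up to $\log^2\Lambda$ when $\log\kappa\ge\Theta^2+\Lambda^2/\Theta^2$. The remaining range, and the complexity of randomized methods, are left open.
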